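\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MMD}{MMD}

\begin{document}

\title{Two Choices Match Optimal Coresets: Online Thinning for General Distributions and Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a learner that collects $n$ points from a known distribution $P$ and wants their average to be accurate for every function in a class $\F$. Its only control is \emph{online thinning}: it sees one draw per round and may, with probability at most $\beta$, exchange it for a second draw that it must keep. Thinning is known to give polylogarithmic discrepancy for axis-parallel boxes, but its power for general classes has been open. We determine the minimax exponent for every class, and the rate up to constants at every polynomial rate slower than $1/n$. If every weighted data set has an $s$-point coreset, with arbitrary real weights, of error $O(s^{-\theta})$ for some $\theta<1$, then our algorithm \textsc{Block-Thin} has error $O(n^{-\theta})$ for every $P$ and every fixed $\beta>0$. It uses equal weights and knows neither $n$ nor $\theta$. For VC dimension $V\ge2$, the uniform convergence rate improves from $n^{-1/2}$ to $n^{-1/2-1/(2V)}$ with no logarithmic factor, using $(1+\beta)n$ draws where repeated halving uses $n^{1+1/V}$. We also reach the endpoint $1/n$ for kernels. A second strategy has integration error $O(1/(\beta n))$ for each unit-norm function of any bounded kernel, and maximum mean discrepancy $O(1/(\beta n))$ for smooth kernels on the cube.
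\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning and simulation tasks pay little to see a candidate point and a great deal to use it. A candidate may be a patient to be enrolled, an input to be labeled, or a state at which a costly simulator is run. The points that are used should represent the population for many purposes at once, such as all subgroups in a VC class or all smooth integrands. Often the candidates arrive at random, and only a few of them can be turned away.

The theory is well developed when the learner has either no control or complete control. With no control, $n$ independent points have error of order at least $n^{-1/2}$. With complete control, the learner can construct a \emph{coreset}, whose error is $O(n^{-1/2-1/(2V)})$ in VC dimension $V\ge 2$~\cite{mww,matousek} and about $1/n$ for smooth kernels~\cite{kt}. The general way to extract such a set from independent draws is to halve a large sample repeatedly~\cite{mww,karnin,kt,bansaljiang}. The result inherits the error of the initial sample. An error of $n^{-\theta}$ therefore takes about $n^{2\theta}$ draws, almost all of which are discarded.

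Dwivedi, Feldheim, Gurel-Gurevich and Ramdas~\cite{dfgr} studied a much weaker form of control, \emph{online thinning}, in which a draw can occasionally be exchanged for a fresh one. They proved that it gives polylogarithmic discrepancy for boxes under the uniform distribution on the cube. Their method and its recent improvement~\cite{ejj} are built on the Haar basis. This leaves the general problem: \emph{for an arbitrary distribution and function class, how much of the gap between independent samples and optimal coresets can thinning close?} We prove that it closes the whole gap, up to a constant factor, at every polynomial rate slower than $1/n$.

There are three obstacles. (i) \emph{No structure:} we assume only that good coresets exist, so there is no basis in which to balance the sample. (ii) \emph{Pointwise limits:} thinning can change the sampling density by only $O(\beta)$ at each point. Entropy arguments give corrections that are small on average, and making them uniformly small by a union bound costs a logarithm. (iii) \emph{Causality:} an error can be repaired only by later points, which bring new errors.

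The paper makes the following contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{One algorithm for all classes (Sec.~\ref{sec:algorithm}).} \textsc{Block-Thin} approximates the sampling noise of each dyadic block of rounds by a bounded density and subtracts that density in later rounds.

\item \textbf{Thinning matches weighted coresets (Sec.~\ref{sec:theory}).} Theorem~\ref{thm:main} bounds the error of \textsc{Block-Thin} in terms of the optimal coreset error alone. Theorem~\ref{thm:minimax} deduces the minimax exponent of every class, and optimal rates for halfspaces and H\"older classes. The main step shows that the overflow from clipping a correction is dominated by \emph{sparse Gaussian noise}, so that it can be corrected recursively.

\item \textbf{The rate $1/n$ for kernels (Sec.~\ref{sec:kernel}).} Theorem~\ref{thm:kernel} keeps the cumulative error of every unit-norm function at $O(1/\beta)$ in root mean square. The constant is independent of the horizon, the dimension and the distribution, and the dependence on $\beta$ is optimal.
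\end{itemize}

\subsection{Related Work}\label{subsec:related}

\subsubsection{Two choices and online thinning}
Thinning is a restricted form of the power of two choices~\cite{abku}. For uniform points in $[0,1]^d$, the box discrepancy $O(\log^{2d+1}n)$ of~\cite{dfgr} was improved to $O(\log^{d+1}n)$ by Ezeunala, Jha and Jiang~\cite{ejj}. These two papers are the closest to ours. Other work on intervals and boxes deletes or moves a few points~\cite{bilyk,svclose}, or thins two samples against each other~\cite{lei}. Smirnov and Vershynin~\cite{svfisher} keep a random walk in a convex body by discarding steps. They assume symmetric steps, and the steps $\delta_X-P$ of our problem are in general not symmetric. We do not improve the bounds for uniform boxes. Our results concern arbitrary distributions and classes, for which we know of no earlier sharp thinning bound.

\subsubsection{Coresets by repeated halving}
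Matou\v{s}ek, Welzl and Wernisch~\cite{mww} and Matou\v{s}ek~\cite{matousek} obtained small $\eps$-approximations from low-discrepancy colorings, and Alexander~\cite{alexander} proved the matching lower bound for halfspaces. Halving also underlies coresets for learning problems~\cite{karnin}, kernel thinning~\cite{kt}, and the quasi-Monte Carlo method of Bansal and Jiang~\cite{bansaljiang}. The last two select $n$ points from $n^2$. Theorem~\ref{thm:main} takes a coreset bound as a black box and removes the oversampling.

\subsubsection{Vector balancing and experimental design}
The self-balancing walk~\cite{als} signs vectors online by linear feedback, at a logarithmic cost in variance. Kulkarni, Reis and Rothvoss~\cite{krr} remove that cost, with no limit on the bias of each sign. The Gram--Schmidt walk design~\cite{gsw} has an offline variance bound of the same ridge-regression form as Theorem~\ref{thm:kernel}. These methods balance two parts of a given sample. They do not correct the deviation of that sample from $P$.

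\subsubsection{Tools used in the proofs}
Projecting a Gaussian vector onto a low-discrepancy convex set is an idea of Rothvoss~\cite{rothvoss}. Repeated clipping appears in Kashin representations~\cite{lv}, and nested saturations appear in bounded control~\cite{teel}. Our covering estimate follows Temlyakov~\cite{temlyakov}, and our dual quantity is an $L_1$ version of offset Rademacher complexity~\cite{offset}. The ingredient we add is the control of the clipped overflow through its Jacobian, using the Maurey--Pisier inequality~\cite{pisier}.

\textbf{Notation:} We write $[m]=\{1,\dots,m\}$, $\nu(f)=\int f\,d\nu$, and $hP$ for the measure with density $h$ with respect to $P$. Euclidean and Hilbert norms are $|\cdot|$, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The map $\clip_b$ truncates each coordinate to $[-b,b]$.

\section{Problem Formulation}\label{sec:model}

\subsection{Sampling Model and Thinning Protocol}

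The learner is given a distribution $P$ on a measurable space $\X$, a class $\F$ of measurable real functions, and a budget $\beta\in(0,1]$. It builds a sequence $Z_1,Z_2,\dots$ by Algorithm~\ref{alg:protocol}. A \emph{$\beta$-thinning strategy} is a rule for choosing $r_t$ from the past. This is the $(1+\beta)$-thinning model of~\cite{dfgr}. A learner that sees two draws and keeps one can simulate it, so our upper bounds also hold in the two-choice model.

\begin{algorithm}[t]
\caption{Thinning protocol at round $t$}\label{alg:protocol}
\begin{algorithmic}[1]
\State \textbf{Rule:} choose a measurable $r_t:\X\to[0,\beta]$.
\State \textbf{First draw:} receive an independent $X_t\sim P$.
\State \textbf{Decision:} with probability $1-r_t(X_t)$, set $Z_t=X_t$.
\State \textbf{Second draw:} otherwise, let $Z_t$ be a fresh draw from $P$.
\end{algorithmic}
\end{algorithm}

Knowledge of $P$ is necessary. Without it, beating $n^{-1/2}$ on a single indicator would estimate a Bernoulli mean from $2n$ draws at better than the parametric rate.

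\subsection{Performance Metric and Coreset Benchmark}

\subsubsection{Discrepancy}
Let $\|\nu\|_\F=\sup_{f\in\F}|\nu(f)|$. The discrepancy and the minimax error of thinning are
\begin{align}
D_n=\Big\|\sum_{t=1}^n\delta_{Z_t}-nP\Big\|_\F,\qquad
\mathcal E_n=\sup_P\,\inf\frac{\E D_n}{n},
\end{align}
where the infimum is over $\beta$-thinning strategies.

\subsubsection{Optimal coreset error}
For an integer $s\ge1$, let
\begin{align}
\eps(s)=\sup_Q\,\min_{Q'}\|Q-Q'\|_\F. \label{eq:coreset}
\end{align}
Here $Q$ ranges over finitely supported distributions on $\X$, and $Q'$ over signed measures of total mass one that are supported on at most $s$ atoms of $Q$. The benchmark thus sees all the data, picks its points freely, and may use unequal or negative weights.

\section{Motivating Examples}\label{sec:examples}

\subsubsection{Representative enrollment}
Subjects arrive independently from a population whose covariate distribution is known from a census. A study may decline a small fraction of them. It wants every subgroup defined by a linear threshold to appear in the correct proportion, so $\F$ consists of indicators of halfspaces.

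\subsubsection{Integration with costly evaluations}
Inputs are generated by a random source that cannot be set by hand, and each accepted input triggers an expensive measurement. If the integrand is known only to be smooth, then $\F$ is a ball in a H\"older space or in a reproducing kernel Hilbert space (RKHS).

\section{Algorithm Design}\label{sec:algorithm}

\textsc{Block-Thin} (Algorithm~\ref{alg:block}) rests on three principles.
\begin{enumerate}[leftmargin=*]
\item \emph{Control the density.} Thinning can realize any density that is uniformly close to one.
\item \emph{Cancel only what $\F$ detects.} Sampling noise consists of atoms, but in $\|\cdot\|_\F$ it is close to a small bounded density.
\item \emph{Revise at every time scale.} When two adjacent blocks are complete, one joint correction replaces their two separate corrections. Approximation errors then do not accumulate.
\end{enumerate}

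\begin{algorithm}[t]
\caption{\textsc{Block-Thin}}\label{alg:block}
\begin{algorithmic}[1]
\Require Distribution $P$, class $\F$, budget $\beta$.
\For{epochs $\ell=0,1,2,\dots$}
\State $c_1,\dots,c_\ell\gets0$
\For{$\tau=1$ to $2^\ell$, with $t=2^\ell+\tau-1$}
\State $\rho_t\gets1-\sum_{j=1}^\ell c_j$
\State Obtain $Z_t$ from Algorithm~\ref{alg:protocol} with the rule \eqref{eq:rule}
\For{$j=1,\dots,\ell$ such that $2^j$ divides $\tau$}
\State $B\gets$ the last $2^j$ rounds, with halves $B',B''$
\State Compute $h_B$ from \eqref{eq:program}
\State $c_j\gets h_B-(h_{B'}+h_{B''})/2$
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Realizing a Density}

Suppose that $P(\rho_t)=1$ and $|\rho_t-1|\le\beta/2$. Following~\cite[Prop.~3.1]{dfgr}, set
\begin{align}
r_t=1+\beta/2-\rho_t\in[0,\beta]. \label{eq:rule}
\end{align}
Given the past, an exchange has probability $\beta/2$, and $Z_t$ has density $(1-r_t)+\beta/2=\rho_t$. By a Chernoff bound, $n$ rounds use at most $(1+\beta)n$ draws, except with probability $e^{-\beta n/6}$.

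\subsection{Block Corrections}

Epoch $\ell$ has $2^\ell$ rounds. For each $0\le j\le\ell$, it splits into consecutive \emph{level-$j$ blocks} of $2^j$ rounds. The noise of such a block $B$ and the budget of its level are
\begin{align}
\xi_B=\sum_{t\in B}(\delta_{Z_t}-\rho_tP),\qquad b_j=\frac{\beta}{8(\ell-j+1)^2}.
\end{align}
For $j=0$, set $h_B=0$. For $j\ge1$, let $h_B$ solve the convex program
\begin{align}
\min_h\ \big\|\xi_B-|B|\,hP\big\|_\F\quad\text{s.t. }|h|\le b_j,\ P(h)=0, \label{eq:program}
\end{align}
to within an additive error $\eps(1)$. Then $P(\rho_t)=1$ and $|\rho_t-1|\le2\sum_jb_j\le\beta/2$, so \eqref{eq:rule} applies.

\subsection{Complexity}

The first $n$ rounds solve at most $n$ instances of \eqref{eq:program}. If $P$ has $N$ atoms and $\F$ has $M$ distinct restrictions to them, each instance is a linear program of size $O(NM)$. This is polynomial in $N$ for fixed VC dimension. We make no efficiency claim for general $P$ and $\F$.

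\section{Theoretical Results}\label{sec:theory}

\subsection{Assumption and Telescoping Bound}

\begin{assumption}[Regularity]\label{assm}
We have $0<\eps(1)<\infty$, and every function in $\F$ is a pointwise limit of a sequence from a fixed countable subclass.
\end{assumption}

Taking $Q=(\delta_x+\delta_y)/2$ in \eqref{eq:coreset} gives
\begin{align}
|f(x)-f(y)|\le2\eps(1)\qquad(f\in\F,\ x,y\in\X). \label{eq:osc}
\end{align}
So the first condition says that the class has bounded oscillation and is not trivial. The second is only for measurability. It lets us take $\F$ countable and restrict \eqref{eq:program} to a countable $L_1(P)$-dense set of feasible $\sigma(\F)$-measurable functions. We let $h_B$ be the first one within the tolerance.

Call $R_B=\xi_B-|B|h_BP$ the \emph{residual} of block $B$.

\begin{lemma}[Residuals control all prefixes]\label{lem:telescope}
For every initial segment $I$ of epoch $\ell$,
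\[
\Big\|\sum_{t\in I}(\delta_{Z_t}-P)\Big\|_\F\le4\sum_{j=0}^\ell\max_{|B|=2^j}\|R_B\|_\F,
\]
where the maxima are over the blocks of that epoch.
\end{lemma}

\begin{proof}
For a block $B\subseteq I$ of positive level, let $c_B=h_B-(h_{B'}+h_{B''})/2$. The algorithm subtracts $c_B$ from the density during the $|B|$ rounds after $B$, as long as the epoch lasts. Let $\omega_B$ be the fraction of those rounds that lie outside $I$. At most one block per level has $\omega_B>0$.

The maximal blocks inside $I$ form a partition $\mathcal M$ of $I$, with at most one block per level. The sum $\sum_{B\subseteq I}|B|c_B$ telescopes to $\sum_{B\in\mathcal M}|B|h_B$. Hence
\[
\sum_{t\in I}(\delta_{Z_t}-P)=\sum_{B\in\mathcal M}R_B+\sum_{B\subseteq I}\omega_B|B|c_BP.
\]
Since $\xi_B=\xi_{B'}+\xi_{B''}$, we have $|B|c_BP=R_{B'}+R_{B''}-R_B$. Each level therefore contributes at most four residuals.
\end{proof}

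\subsection{Matching the Optimal Coreset Error}

\begin{theorem}[Discrepancy of \textsc{Block-Thin}]\label{thm:main}
Under Assumption~\ref{assm}, for every $P$, $\beta\in(0,1]$, $\theta\in(0,1)$, $p\ge1$ and $n\ge1$, Algorithm~\ref{alg:block} satisfies
\begin{align}
\frac1n\Big\|\max_{t\le n}D_t\Big\|_p\le\frac{C_{\theta,p}}{\beta^2}\,\max_{1\le s\le n}\Big(\frac sn\Big)^{\theta}\eps(s). \label{eq:main}
\end{align}
The constant $C_{\theta,p}$ depends only on $\theta$ and $p$.
\end{theorem}

If $\eps(s)\le Ks^{-\theta}$, the right side is at most $C_{\theta,p}K\beta^{-2}n^{-\theta}$. The class enters only through $K$ and $\theta$, and the distribution does not enter at all. Since $p$ is arbitrary, Markov's inequality gives tail bounds of any polynomial order. The full proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
By Lemma~\ref{lem:telescope}, it is enough to show that a block of length $m$ with budget $b$ has a residual of order $Km^{1-\theta}/b^2$. Symmetrization and duality reduce this to a problem about fixed points $x_i$ and Gaussian multipliers $g_i$. We must find weights $|a_i|\le b$ that make $\|\sum_i(g_i-a_i)\delta_{x_i}\|_\F$ that small.

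\emph{Step 1 (a correction that is small on average).} Sparse approximations give a small cover, so the convex set of low-error weight vectors has large Gaussian measure. The difference $y$ between $g$ and its projection onto this set has small Euclidean norm. Few coordinates of $y$ exceed $b/2$.

\emph{Step 2 (the overflow is again noise).} Clip $y$ at $b/2$. The overflow is an odd $1$-Lipschitz function of $g$ whose Jacobian has few nonzero rows. The Maurey--Pisier inequality dominates it, in convex order, by an independent Gaussian vector supported on those rows. This is the same problem on a small fraction of the points, and the recursion contracts because $\theta<1$.
\end{proof}

\subsection{Minimax Optimality and Standard Classes}

For a bounded sequence $(a_n)$, its \emph{exponent} is the supremum of the $\theta\ge0$ for which $a_n=O(n^{-\theta})$.

\begin{theorem}[Minimax rates of thinning]\label{thm:minimax}
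Fix $\beta\in(0,1]$ and let Assumption~\ref{assm} hold.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Suppose that $s^\theta\eps(s)\le Ln^\theta\eps(n)$ for all $s\le n$, for some $\theta\in(0,1)$. Then
\[
\eps(n)\le\mathcal E_n\le C_{\theta,1}L\beta^{-2}\eps(n).
\]
\item For every class, the exponent of $\mathcal E_n$ is $\min\{\theta^*,1\}$, where $\theta^*$ is the exponent of $\eps(n)$.
\item Let $\F$ be a class of indicators that has $O(m^V)$ restrictions to any $m$ points, where $V\ge2$. Then $\mathcal E_n=O(n^{-1/2-1/(2V)})$. For halfspaces in $\R^d$ with $d\ge2$, $\mathcal E_n=\Theta(n^{-1/2-1/(2d)})$.
\item For the unit H\"older ball of smoothness $0<\sigma<d$ on $[0,1]^d$, $\mathcal E_n=\Theta(n^{-\sigma/d})$.
\end{enumerate}
\end{theorem}

The lower bounds hold even for a learner that inspects any number of draws and selects with hindsight. In the setting of (a), those powers and the use of weights are together worth only a constant factor. Part (c) covers VC dimension $V$ by Sauer's lemma. With $d=2$ and $\sigma=1$, part (d) removes the factor $\sqrt{\log n}$ from the Wasserstein error of independent uniform points~\cite{akt}. Appendix~\ref{app:minimax} gives the proof.

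\begin{remark}[The restriction $\theta<1$ is necessary]\label{rem:endpoint}
Let $\F$ consist of the indicators of single integers. Rounding masses to multiples of $1/s$ gives $\eps(s)\le1/s$. Let $P$ be uniform on $m$ points and $n=\lceil m\ln m/4\rceil$. By the coupon collector bound, $2n$ draws miss some point with probability tending to one. Every strategy then has $D_n\ge n/m=\Omega(\log n)$, so \eqref{eq:main} fails for $\theta=1$.
\end{remark}

\section{Extension: The Rate $1/n$ for Kernels}\label{sec:kernel}

Hilbert space structure allows us to reach the endpoint that Remark~\ref{rem:endpoint} excludes for general classes.

\subsection{Kernel Model}

Let $k$ be a measurable positive semidefinite kernel with $k(x,x)\le1$, whose RKHS $H_k$ is separable and has norm $|\cdot|_k$. The maximum mean discrepancy $\MMD_k(n)$ is $D_n/n$ when $\F$ is the unit ball of $H_k$.

\subsection{Strategy: A Cascade of Clipped Filters}

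A linear filter that pushes against the current error sometimes asks for more control than thinning permits. We clip its request and pass the overflow to a second, slower filter with half the budget, and so on. The Jacobian argument shows that the covariance of the overflow decreases geometrically. The cascade runs on an auxiliary Gaussian process coupled to the sample, and the sampling density uses its conditional mean given the past points. Equations \eqref{eq:filter}, \eqref{eq:cascade} and \eqref{eq:kerneldensity} in Appendix~\ref{app:kernel} define the strategy. We make no claim about its running time.

\subsection{Guarantees: Horizon-Free Cumulative Error}

\begin{theorem}[Kernel thinning with two choices]\label{thm:kernel}
There is an absolute constant $C$ with the following property. For every $k$, $P$ and $\beta$, there is one $\beta$-thinning strategy such that, for all $n\ge1$ and $f\in L_2(P)$,
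\begin{align}
&\E\Big(\frac1n\sum_{t=1}^nf(Z_t)-P(f)\Big)^2\nonumber\\
&\qquad\le C\inf_{u\in H_k}\Big\{\frac{\Var_P(f-u)}{n}+\frac{|u|_k^2}{\beta^2n^2}\Big\}. \label{eq:ridge}
\end{align}
Moreover, let $k_0$ be a kernel on $[0,1]^d$ whose RKHS embeds continuously in the Sobolev space $H^\sigma$ for some $\sigma>d$. For every $P$ and $\beta$, some $\beta$-thinning strategy has
\begin{align}
\|\MMD_{k_0}(n)\|_2\le\frac{C_{k_0}}{\beta n}\qquad\text{for all }n. \label{eq:mmd}
\end{align}
\end{theorem}

Taking $u=0$ shows that the strategy is within a constant factor of independent sampling on every integrand. The bound \eqref{eq:mmd} covers Gaussian kernels, inverse multiquadric kernels, and Mat\'ern kernels of order greater than $d/2$. It uses about $(1+\beta/2)n$ draws in place of the $n^2$ used in~\cite{kt}, and it has no logarithmic factor. In exchange, the strategy needs to know $P$. The full proof is in Appendix~\ref{app:kernel}.

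\begin{remark}[The factor $1/\beta$ is necessary]
Let $P$ be uniform on $\{\pm1\}$, $k(x,y)=xy$ and $f(x)=x$. Under any strategy, the conditional mean of $Z_t$ is at most $\beta/2$ in absolute value, so its conditional variance is at least $3/4$. Hence $\|\sum_{t\le n}Z_t\|_2\ge\sqrt{3n/4}-\beta n/2$. For $n=\lfloor\beta^{-2}\rfloor$, this is at least $1/(4\beta)$.
\end{remark}

\section{Conclusion}

Exchanging a small fraction of independent draws online attains the worst-case error of optimal weighted coresets, at every polynomial rate slower than $1/n$. For smooth kernels it attains $1/n$ itself. The optimal dependence on $\beta$ in Theorem~\ref{thm:main}, the exact loss at $\theta=1$ for general classes, and efficient implementations for continuous distributions remain open.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Step 0: Conventions and Gaussian Inequalities}

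Fix $n$ and $\theta$, and set
\[
\alpha=1-\theta,\qquad K=\max_{1\le s\le n}s^\theta\eps(s).
\]
We must show that $\|\max_{t\le n}D_t\|_p\le CK\beta^{-2}n^\alpha$. Here and below, $C$ depends only on $\theta$ and $p$. Since $L_p$ norms increase with $p$, we may assume that $p\ge2/\alpha$.

Replace each $f\in\F$ by $f-P(f)$. This does not change the norm of a measure of mass zero, so $\eps(s)$, $D_t$ and the algorithm stay the same. By \eqref{eq:osc}, we now have $|f|\le2K$. Let $\U$ be the convex hull of $\F\cup(-\F)$. Suprema over $\U$ can be restricted to rational convex combinations, so they are measurable.

Let $g$ and $g'$ be independent with the standard Gaussian law $\gamma$ on $\R^m$. Let $\Kset\subseteq\R^m$ be closed, convex and symmetric, with $\gamma(\Kset)>0$. We use three known inequalities.
\begin{enumerate}[leftmargin=*,label=(G\arabic*)]
\item $\gamma(\Kset+y)\le\gamma(\Kset)$ for all $y\in\R^m$~\cite{anderson}.
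\item $\E\dist(g,\Kset)^2\le2\ln(1/\gamma(\Kset))$, for Euclidean distance. This is Talagrand's transportation inequality~\cite{talagrand}, applied to $\gamma$ conditioned on $\Kset$.
\item If $G:\R^m\to\R^m$ is Lipschitz with Jacobian $G'$, and $\Phi:\R^m\to[0,\infty)$ is convex, then~\cite{pisier}
\[
\E\,\Phi\big(G(g)-\E G(g)\big)\le\E\,\Phi\big(\tfrac\pi2G'(g)g'\big).
\]
\end{enumerate}

\subsection{Step 1: A Correction That Is Small on Average}

Fix $x_1,\dots,x_m\in\X$, not necessarily distinct, with $m\le n$. Define a seminorm on $\R^m$ by $N(w)=\|\sum_iw_i\delta_{x_i}\|_\F$.

\begin{lemma}\label{lem:cover}
Let $s\in[m]$ and $\Kset=\{w:N(w)\le32Kms^{-\theta}\}$. There is an absolute constant $C_0\ge1$ such that
\[
\E\dist(g,\Kset)^2\le C_0s\ln\frac{em}{s}\le\frac{C_0}{\alpha}\,m\Big(\frac sm\Big)^\theta.
\]
\end{lemma}

\begin{proof}
Choose $J$ with $2^J\le s<2^{J+1}$. Let $w$ be a probability vector. For $0\le j\le J$, there is a vector $w_j$ with at most $2^j$ nonzero entries and $N(w-w_j)\le K2^{-\theta j}$. Put $w_{-1}=0$. Since $N(w)\le2K$, we have $N(w_j-w_{j-1})\le3K2^{-\theta j}$ for all $0\le j\le J$.

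The difference $w_j-w_{j-1}$ is supported on a union of two sets of size $2^j$. It thus lies in one of at most $(em/2^j)^{2^{j+1}}$ coordinate subspaces, each of dimension at most $2^{j+1}$. In each subspace, the $N$-ball of radius $3K2^{-\theta j}$ has a net of mesh $K2^{-\theta J}2^{j-J}$ with at most $(7\cdot4^{J-j})^{2^{j+1}}$ points. This is the usual volume bound, applied modulo the null space of $N$.

Let $\mathcal N$ consist of all sums of one net point from each level $j$. Every probability vector is within $N$-distance $3K2^{-\theta J}\le6Ks^{-\theta}$ of $\mathcal N$, and
\[
\ln|\mathcal N|\le\sum_{j=0}^J2^{j+1}\ln\frac{7\cdot8^{J-j}em}{2^J}=O\Big(s\ln\frac{em}{s}\Big).
\]

With probability at least $1/2$, we have $\sum_i|g_i|\le2m$. On this event, the positive and negative parts of $g$ each have the form $aw$, where $0\le a\le2m$ and $w$ is a probability vector. Round $a$ down to a multiple of $2m/s$, and replace $w$ by its approximation in $\mathcal N$. The change in $N$ is at most $4Km/s+12Kms^{-\theta}\le16Kms^{-\theta}$.

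The event is therefore covered by $(s+1)^2|\mathcal N|^2$ translates of $\Kset$. By (G1), $1/\gamma(\Kset)\le2(s+1)^2|\mathcal N|^2$, and (G2) gives the first inequality. The second follows from $\ln(e/x)\le x^{-\alpha}/\alpha$ for $0<x\le1$.
\end{proof}

\subsection{Step 2: A Correction That Is Uniformly Small}

For $S\subseteq[m]$, view $\R^S$ as a coordinate subspace, and let $g_S$ be a standard Gaussian vector in it. For $w\in\R^S$, define
\[
\phi_{S,b}(w)=\min\big\{N(w-a):a\in[-b,b]^S\big\}.
\]
This function is convex and nonnegative, and so is its $p$-th power.

\begin{lemma}\label{lem:clip}
For all $S\subseteq[m]$ and $0<b\le1$,
\[
\|\phi_{S,b}(g_S)\|_p\le CK|S|^\alpha/b^2.
\]
\end{lemma}

\begin{proof}
Let $M$ be the supremum of $b^2|S|^{-\alpha}\|\phi_{S,b}(g_S)\|_p$ over nonempty $S\subseteq[m]$ and $0<b\le1$. The choice $a=0$ gives
\begin{align}
\|\phi_{S,b}(g_S)\|_p\le2K|S|\,\|g_1\|_p, \label{eq:trivial}
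\end{align}
so $M$ is finite. We show that $M\le CK+M/2$.

Fix $S$ and $b$, and define $\lambda\in(0,1)$ by
\[
\lambda^\theta=\alpha\pi^{-3p}b^2/(4C_0).
\]
If $\lambda|S|<1$, then $|S|\le|S|^\alpha\lambda^{-\theta}$, and \eqref{eq:trivial} is at most $CK|S|^\alpha/b^2$.

Otherwise, apply Lemma~\ref{lem:cover} to the points indexed by $S$, with $s=\lfloor\lambda|S|\rfloor\ge\lambda|S|/2$. It gives a set $\Kset\subseteq\R^S$ on which $N\le\Delta$, where
\[
\Delta=64K|S|^\alpha\lambda^{-\theta}\le CK|S|^\alpha/b^2.
\]
Write $g=g_S$, let $\Pi$ be the Euclidean projection onto $\Kset$, and put
\begin{align*}
y(g)&=g-\Pi(g),\qquad G(g)=y(g)-\clip_{b/2}(y(g)),\\
S'&=\{i\in S:|y_i(g)|>b/2\}.
\end{align*}
Lemma~\ref{lem:cover} and the choice of $\lambda$ give
\begin{align}
\E|S'|\le4b^{-2}\,\E\dist(g,\Kset)^2\le\pi^{-3p}|S|. \label{eq:sparse}
\end{align}
Since $g=\Pi(g)+\clip_{b/2}(y(g))+G(g)$, we also have
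\begin{align}
\phi_{S,b}(g)\le\Delta+\phi_{S,b/2}(G(g)). \label{eq:split}
\end{align}

The map $\Pi$ is firmly nonexpansive, so $y$ is $1$-Lipschitz. The set $\Kset$ is symmetric, so $y$ and $G$ are odd, and $\E G(g)=0$. Let $A$ be the diagonal projection onto the coordinates in $S'$. Then $G'(g)=Ay'(g)$ almost everywhere. Indeed, $G_i-y_i$ is locally constant where $|y_i|>b/2$, and the gradient of the Lipschitz function $G_i$ vanishes almost everywhere on $\{G_i=0\}$.

Given $g$, the vector $G'(g)g'$ is thus a centered Gaussian with covariance $Ay'(g)y'(g)^\top A\preceq A$. Adding an independent centered Gaussian gives it the law of $Ag'$. By (G3) and Jensen's inequality,
\begin{align*}
\E\,\phi_{S,b/2}(G(g))^p&\le\E\,\phi_{S,b/2}\big(\tfrac\pi2Ag'\big)^p\\
&\le(\pi/2)^p\,\E\,\phi_{S',b/\pi}(Ag')^p\\
&\le\Big(\frac{\pi^3M}{2b^2}\Big)^p\,\E|S'|^{\alpha p}.
\end{align*}
The last line uses the definition of $M$ and the independence of $S'$ and $g'$. Since $\alpha p\ge1$, \eqref{eq:sparse} gives
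\[
\E|S'|^{\alpha p}\le|S|^{\alpha p-1}\,\E|S'|\le\pi^{-3p}|S|^{\alpha p}.
\]
With \eqref{eq:split}, this yields $\|\phi_{S,b}(g)\|_p\le(CK+M/2)|S|^\alpha/b^2$. Taking the supremum over $S$ and $b$ proves $M\le CK+M/2$.
\end{proof}

\subsection{Step 3: Replacing Adaptive Noise by Gaussian Noise}

From now on, $X_i\sim P$ and $g_i\sim\mathcal N(0,1)$ are all independent, and $\Gamma=\sum_{i=1}^mg_i\delta_{X_i}$.

\begin{lemma}\label{lem:order}
Let $Z_1,\dots,Z_m$ be adapted to a filtration, and let $Z_i$ have conditional law $\rho_iP$, where $\rho_i\le2$ is predictable. Let $\Phi(\nu)=(\sup_j[\nu(u_j)-a_j])_+^p$, for countably many uniformly bounded functions $u_j$ and constants $a_j\ge0$. Then
\[
\E\,\Phi\Big(\sum_{i=1}^m(\delta_{Z_i}-\rho_iP)\Big)\le\E\,\Phi(6\Gamma).
\]
\end{lemma}

\begin{proof}
Each function $\Phi_i(\nu)=\E\,\Phi(\nu+6\sum_{l>i}g_l\delta_{X_l})$ is convex. By backward induction on $i$, it suffices to prove
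\begin{align}
\E\,\Phi_i(\nu+\delta_Z-\rho P)\le\Phi_{i-1}(\nu) \label{eq:onestep}
\end{align}
for a fixed $\nu$, a fixed density $\rho\le2$, and $Z\sim\rho P$.

Let $\zeta$ be an independent uniform sign, and put
\[
\psi_c(z)=\E\,\Phi_i(\nu+c\zeta\delta_z)-\Phi_i(\nu)\qquad(c\ge0).
\]
As a function of $c$, this is nonnegative and convex and vanishes at zero. Hence it is nondecreasing, and $2\psi_2\le\psi_4$.

Let $Z'$ be an independent copy of $Z$. By Jensen's inequality and exchangeability, the left side of \eqref{eq:onestep} is at most $\E\,\Phi_i(\nu+\zeta\delta_Z-\zeta\delta_{Z'})$. By convexity, this is at most $\Phi_i(\nu)+P(\rho\psi_2)$. Finally, $6\,\E|g_i|>4$, so
\[
P(\rho\psi_2)\le P(\psi_4)\le\E\,P(\psi_{6|g_i|})=\Phi_{i-1}(\nu)-\Phi_i(\nu).\qedhere
\]
\end{proof}

\subsection{Step 4: From Bounded Weights to a Bounded Density}

For a finite signed measure $\nu$, define
\[
\Psi_b(\nu)=\sup_{u\in\U}\big[\nu(u)-bm\,P(|u|)\big]\ge0.
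\]
The set $\{h:|h|\le b\}$ is convex and weakly compact in $L_2(P)$. The expression $\nu(u)-mP(hu)$ is linear in $u$, and it is affine and weakly continuous in $h$. The minimax theorem~\cite{fan} gives
\begin{align}
\min_{|h|\le b}\|\nu-m\,hP\|_\F=\Psi_b(\nu). \label{eq:dual}
\end{align}

\begin{lemma}\label{lem:population}
For $m\le n$ and $0<b\le1/6$, we have $\|\Psi_b(\Gamma)\|_p\le CKm^\alpha/b^2$.
\end{lemma}

\begin{proof}
We have $\Psi_b(\Gamma)\le Y_1+(b/2)Y_2$, where
\begin{align*}
Y_1&=\sup_{u\in\U}\sum_i\Big[g_iu(X_i)-\frac b2|u(X_i)|\Big],\\
Y_2&=\sup_{u\in\U}\Big[\sum_i|u(X_i)|-2mP(|u|)\Big].
\end{align*}
Both are nonnegative because $0\in\U$. Given the points $X_i$, every $a\in[-b/2,b/2]^m$ satisfies $Y_1\le N(g-a)$. Lemma~\ref{lem:clip} therefore gives $\|Y_1\|_p\le CKm^\alpha/b^2$.

For $Y_2$, Lemma~\ref{lem:order} with $\rho_i=1$ gives
\[
\|Y_2\|_p\le\Big\|\sup_{u\in\U}\Big[6\sum_ig_i|u(X_i)|-mP(|u|)\Big]\Big\|_p.
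\]
We remove the absolute values from the sum one index at a time. For bounded real functions $F$ and $z$ on $\U$,
\begin{align*}
\sup(F+|z|)&=\max\{\sup(F+z),\sup(F-z)\},\\
\sup(F-|z|)&\le\min\{\sup(F+z),\sup(F-z)\}.
\end{align*}
Condition on everything except the sign of $g_i$, and take $z(u)=6|g_i|u(X_i)$. The two relations show that replacing $|u(X_i)|$ by $u(X_i)$ does not decrease the $p$-th moment. Hence $\|Y_2\|_p\le6\|\Psi_{1/6}(\Gamma)\|_p\le6\|\Psi_b(\Gamma)\|_p$, and
\[
\|\Psi_b(\Gamma)\|_p\le CKm^\alpha/b^2+3b\,\|\Psi_b(\Gamma)\|_p.
\]
The norm is finite and $3b\le1/2$, which proves the lemma.
\end{proof}

\subsection{Step 5: Summing over Levels and Epochs}

Let $B$ be a block of level $j\ge1$ in an epoch $\ell$ with $2^\ell\le n$, and put $m=2^j$. If $|h|\le b_j/2$, then $h-P(h)$ is feasible in \eqref{eq:program}. It has the same objective value as $h$, because $\F$ is centered. By \eqref{eq:dual} and the tolerance $\eps(1)\le K$,
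\[
\|R_B\|_\F\le K+\Psi_{b_j/2}(\xi_B).
\]
Lemmas~\ref{lem:order} and~\ref{lem:population} now give
\[
\big\|\,\|R_B\|_\F\big\|_p\le K+6\,\|\Psi_{b_j/12}(\Gamma)\|_p\le CK2^{\alpha j}/b_j^2.
\]
The final bound also holds for $j=0$, where $\|R_B\|_\F\le2K$ by \eqref{eq:osc}.

There are $2^{\ell-j}$ blocks of level $j$. Taking their maximum costs a factor of at most $2^{(\ell-j)/p}\le2^{\alpha(\ell-j)/2}$ in $L_p$. By Lemma~\ref{lem:telescope}, the largest discrepancy of an initial segment of epoch $\ell$ has $L_p$ norm at most
\[
\frac{CK2^{\alpha\ell}}{\beta^2}\sum_{j=0}^\ell(\ell-j+1)^4\,2^{-\alpha(\ell-j)/2}\le\frac{CK2^{\alpha\ell}}{\beta^2}.
\]
The first $n$ rounds meet only epochs with $2^\ell\le n$. Summing over these epochs gives $\|\max_{t\le n}D_t\|_p\le CK\beta^{-2}n^\alpha$, which is \eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

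\subsection{Step 1: General Classes}

If $P$ is finitely supported, then $n^{-1}\sum_t\delta_{Z_t}$ is almost surely an admissible $Q'$ in \eqref{eq:coreset}, with $Q=P$ and $s=n$. Hence $\mathcal E_n\ge\eps(n)$. Together with Theorem~\ref{thm:main}, this proves (a).

For (b), Theorem~\ref{thm:main} gives $\mathcal E_n=O(n^{-\theta})$ whenever $0<\theta<\min\{\theta^*,1\}$. The bound $\mathcal E_n\ge\eps(n)$ shows that the exponent is at most $\theta^*$. To see that it is at most one, choose $f\in\F$ and $x,y$ with $f(x)\ne f(y)$. Let $P$ put mass $1/(2n)$ on $x$ and the rest on $y$. Every outcome then has $D_n\ge|f(x)-f(y)|/2$.

\subsection{Step 2: VC Classes and Halfspaces}

We use the following result of~\cite{mww,matousek}. If a set system has $O(m^V)$ restrictions to any $m$ points, with $V\ge2$, then every finite ground set has a subset of size $O(\eta^{-2V/(V+1)})$ that approximates the relative size of every set to within $\eta$. Duplicating points preserves the bound on restrictions. The result therefore applies to every $Q$ with rational masses, and by approximation to every finitely supported $Q$. Thus $\eps(s)=O(s^{-\theta})$ with $\theta=1/2+1/(2V)<1$, and Theorem~\ref{thm:main} gives the upper bound.

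Halfspaces in $\R^d$ have $O(m^d)$ restrictions to $m$ points. For the uniform distribution on the cube, every $n$-point set has halfspace discrepancy $\Omega(n^{1/2-1/(2d)})$~\cite{alexander}. This proves (c).

\subsection{Step 3: H\"older Classes}

The class consists of the functions whose derivatives up to order $r=\lceil\sigma\rceil-1$ are bounded by one, and whose derivatives of order $r$ are $(\sigma-r)$-H\"older with constant one.

Cut the cube into $l^d$ equal cells. By Carath\'eodory's theorem, the restriction of $Q$ to a cell can be replaced by $O(1)$ of its atoms, with nonnegative weights, without changing the integral of any polynomial of degree at most $r$. Taylor's theorem bounds the resulting error by $O(l^{-\sigma})$. Hence $\eps(s)=O(s^{-\sigma/d})$, and Theorem~\ref{thm:main} applies.

For the lower bound, let $P$ be uniform and $l=\lceil(2n)^{1/d}\rceil$. Any $n$ points leave at least half of the cells empty. Place a smooth bump of height $cl^{-\sigma}$ in each empty cell, for a small constant $c>0$. The sum of the bumps belongs to the class, vanishes at all the points, and has integral $\Omega(l^{-\sigma})$. This proves (d). \hfill$\square$

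\section{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

\subsection{Step 1: Bounded Control of a Gaussian Walk}

\begin{lemma}\label{lem:cascade}
Let $0<b\le1$. Let $v_1,v_2,\dots$ be fixed vectors of norm at most one in a Hilbert space $H$, and let $g_1,g_2,\dots$ be independent standard Gaussians. There are $a_t\in[-b,b]$, each a continuous function of $(g_1,\dots,g_{t-1},v_1,\dots,v_t)$, such that for all $n$, $u\in H$ and $z\in\R^n$,
\begin{align}
\Big\|\sum_{t\le n}(g_t-a_t)\langle u,v_t\rangle\Big\|_2&\le16|u|/b, \label{eq:c1}\\
\Big\|\sum_{t\le n}(g_t-a_t)z_t\Big\|_2&\le3|z|. \label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
For a gain $\eta\in(0,1]$ and a real input sequence $x$, define a linear filter by $w_0=0$ and
\begin{align}
y_t=\eta\langle w_{t-1},v_t\rangle,\qquad w_t=w_{t-1}+(x_t-y_t)v_t. \label{eq:filter}
\end{align}
It satisfies the energy inequality of the least-mean-squares filter~\cite{lms}:
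\begin{align*}
\eta|w_t|^2-\eta|w_{t-1}|^2&\le2y_t(x_t-y_t)+(x_t-y_t)^2\\
&=x_t^2-y_t^2.
\end{align*}
Summing over $t$ shows that $x\mapsto y$ is a contraction of $\R^n$, and that $x\mapsto w_t$ has operator norm at most $\eta^{-1/2}$.

For $j\ge0$, put $\kappa_j=2^{-j-1}b$ and $\eta_j=\kappa_j^2/16$. Start from $x^0=g$. Let $(y^j,w^j)$ be the response of the filter with gain $\eta_j$ to the input $x^j$, and set
\begin{align}
x^{j+1}=y^j-\clip_{\kappa_j}(y^j),\qquad a=\sum_{j\ge0}\clip_{\kappa_j}(y^j). \label{eq:cascade}
\end{align}
The output of a filter at time $t$ uses only inputs before time $t$. Hence $x_t^j=0$ for $t\le j$, each $a_t$ is a finite sum, and $a_t$ has the stated dependence. Also $|a_t|\le\sum_j\kappa_j=b$. Telescoping gives
\begin{align}
g-a=\sum_{j\ge0}(x^j-y^j),\qquad\sum_{t\le n}(g_t-a_t)v_t=\sum_{j\ge0}w_n^j. \label{eq:cascadesum}
\end{align}

Restrict all sequences to their first $n$ terms. Each $x^j$ and $y^j$ is an odd $1$-Lipschitz function of $g$. We claim that
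\begin{align}
\E\langle z,x^j\rangle^2\le16^{-j}|z|^2\qquad(z\in\R^n). \label{eq:decay}
\end{align}
This holds for $j=0$. If it holds for $j$, the operator norm bound gives
\begin{align}
\E\langle u,w_t^j\rangle^2\le16^{-j}|u|^2/\eta_j\qquad(t\le n). \label{eq:state}
\end{align}
Thus $\E(y_t^j)^2\le16^{-j}\eta_j$, and Chebyshev's inequality gives $\Pr(|y_t^j|>\kappa_j)\le16^{-j-1}$.

As in Lemma~\ref{lem:clip}, the Jacobian of $x^{j+1}$ is almost everywhere that of $y^j$, with the rows where $|y_t^j|\le\kappa_j$ set to zero. Since $x^{j+1}$ has mean zero, the Gaussian Poincar\'e inequality gives
\[
\E\langle z,x^{j+1}\rangle^2\le\sum_tz_t^2\Pr(|y_t^j|>\kappa_j)\le16^{-j-1}|z|^2.
\]
This proves \eqref{eq:decay} and \eqref{eq:state} for all $j$.

By \eqref{eq:state}, $\|\langle u,w_n^j\rangle\|_2\le2^{3-j}|u|/b$. The linear map $x^j\mapsto x^j-y^j$ has norm at most two, so \eqref{eq:decay} gives $\|\langle z,x^j-y^j\rangle\|_2\le2\cdot4^{-j}|z|$. Summing over $j$ in \eqref{eq:cascadesum} proves \eqref{eq:c1} and \eqref{eq:c2}.
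\end{proof}

\subsection{Step 2: The Strategy and Its Auxiliary Process}

Let $b=\beta/40$ and
\[
v(x)=\tfrac12\Big(k(x,\cdot)-\int k(x',\cdot)\,dP(x')\Big).
\]
Then $|v(x)|_k\le1$, and $u(x)-P(u)=2\langle u,v(x)\rangle$ for $u\in H_k$.

We construct triples $(Z_t,Y_t,g_t)$ recursively. Let $\G_{t-1}$ be the $\sigma$-field generated by the first $t-1$ triples. Let $a_t(x)$ be the control of Lemma~\ref{lem:cascade}, evaluated at $g_1,\dots,g_{t-1}$ and $v(Y_1),\dots,v(Y_{t-1}),v(x)$. Define
\begin{align}
\bar a_t(x)&=\E[a_t(x)\mid Z_1,\dots,Z_{t-1}],\nonumber\\
\rho_t&=1-10\big(\bar a_t-P(\bar a_t)\big). \label{eq:kerneldensity}
\end{align}
The density $\rho_t$ depends only on $Z_1,\dots,Z_{t-1}$, and $|\rho_t-1|\le20b=\beta/2$. The strategy realizes it by \eqref{eq:rule}.

Given $\G_{t-1}$, draw $Z_t\sim\rho_tP$. Put $c=\sqrt{2/\pi}$ and $\mu(x)=(1/5+a_t(x))/c$, and toss a fair coin.
\begin{itemize}[leftmargin=*]
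\item On heads, set $Y_t=Z_t$ and draw a sign with mean $\mu(Y_t)$.
\item On tails, draw $Y_t\sim(2-\rho_t)P$ independently of $Z_t$, and draw a sign with mean $-\mu(Y_t)\rho_t(Y_t)/(2-\rho_t(Y_t))$.
\end{itemize}
Both means lie in $[-1,1]$, since $|\mu|\le0.3$ and $\rho_t/(2-\rho_t)\le3$. Let $g_t$ be this sign times the absolute value of an independent standard Gaussian. The conditional expectation in \eqref{eq:kerneldensity} is the integral over these explicit kernels with the past points held fixed, so it is jointly measurable.

Given $\G_{t-1}$, the point $Y_t$ has density $\rho_t/2+(2-\rho_t)/2=1$. Given also $Y_t$, the sign has mean $(\rho_t\mu-\rho_t\mu)/2=0$. Hence the pairs $(Y_t,g_t)$ are independent, each with law $P\otimes\mathcal N(0,1)$.

\subsection{Step 3: The True Error Is a Conditional Mean}

Let $f\in L_2(P)$ with $P(f)=0$, and put
\[
W_t(f)=(g_t-a_t(Y_t))f(Y_t).
\]
The absolute value of a standard Gaussian has mean $c$. Averaging over the two outcomes of the coin gives
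\begin{align*}
&\E[W_t(f)\mid\G_{t-1},Z_t]\\
&\quad=\tfrac1{10}f(Z_t)-\tfrac12P\big([c\mu\rho_t+a_t(2-\rho_t)]f\big)\\
&\quad=\tfrac1{10}f(Z_t)-P\big((\rho_t/10+a_t)f\big)\\
&\quad=\tfrac1{10}f(Z_t)+P\big((\bar a_t-a_t)f\big).
\end{align*}
The last line uses \eqref{eq:kerneldensity} and $P(f)=0$.

For every $s$, the law of $Z_s$ given $\G_{s-1}$ depends only on $Z_1,\dots,Z_{s-1}$. Therefore $(Z_s,Z_{s+1},\dots)$ is independent of $\G_{s-1}$ given $Z_1,\dots,Z_{s-1}$. With $s=t$, this shows that $P((\bar a_t-a_t)f)$ has mean zero given $Z_1,\dots,Z_t$. With $s=t+1$, it shows that conditioning on later points does not change the conditional mean of $W_t(f)$. Summing over $t$, we obtain
\begin{align}
\sum_{t\le n}f(Z_t)=10\,\E\Big[\sum_{t\le n}W_t(f)\,\Big|\,Z_1,\dots,Z_n\Big]. \label{eq:conditional}
\end{align}

\subsection{Step 4: Integration Error and MMD}

Let $f\in L_2(P)$ and $u\in H_k$. Write $f-P(f)=2\langle u,v(\cdot)\rangle+f_0$, where $f_0=f-u-P(f-u)$. Apply Jensen's inequality to \eqref{eq:conditional}, and then condition on $Y_1,\dots,Y_n$. Use \eqref{eq:c1} for the first part, and \eqref{eq:c2} with $z_t=f_0(Y_t)$ for the second. This gives
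\begin{align*}
&\Big\|\sum_{t\le n}f(Z_t)-nP(f)\Big\|_2\\
&\qquad\le\frac{12800}{\beta}|u|_k+30\sqrt{n\Var_P(f-u)},
\end{align*}
which proves \eqref{eq:ridge}.

For \eqref{eq:mmd}, note that $\sigma/2>d/2$. The space $H^{\sigma/2}$ on the cube is therefore an RKHS with a bounded kernel. Rescale this kernel so that $k(x,x)\le1$, and run the strategy with it. The embedding of $H^\sigma$ in $H^{\sigma/2}$ has singular values $O(i^{-\sigma/(2d)})$, so it is Hilbert--Schmidt. Hence an orthonormal basis $(e_i)$ of $H_{k_0}$ satisfies $\sum_i|e_i|_k^2<\infty$. By Parseval's identity and \eqref{eq:ridge} with $f=u=e_i$,
\begin{align*}
\E\MMD_{k_0}(n)^2&=\sum_i\E\Big(\frac1n\sum_{t\le n}e_i(Z_t)-P(e_i)\Big)^2\\
&\le\frac{C}{\beta^2n^2}\sum_i|e_i|_k^2.
\end{align*}
This proves \eqref{eq:mmd}. \hfill$\square$

\end{document}
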